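\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bf]{caption}
\usepackage{booktabs}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\title{How Many Test Examples Does Macro F1 Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{an answer for each of the two formulas}

\begin{document}
\maketitle

\begin{abstract}
Macro F1 is chosen because it gives full weight to rare classes, yet rare classes are the ones that a test set says least about. We determine how large a test set must be to measure it. With $n$ classes of prevalence at least $\rho$, estimating the averaged F1 to within $\eps$ takes $\Theta\big(\frac1\rho(\frac{\ln^2(1/\eps)}{\ln n}+\frac{1}{n\eps^2})\big)$ examples. The score can therefore be measured even when almost all classes are absent from the test set. The usual computation needs $1/\eps$ in place of $\ln^2(1/\eps)/\ln n$. For many classes and moderately small $\eps$ we find the exact leading constant, which is $1/2$, or $1/4$ if the class distribution is known. Ranking two classifiers costs the same. In contrast, no test set size guarantees an accurate estimate of the other macro F1, the F1 of averages. On strongly imbalanced data, its best possible worst-case error is half of the largest gap between the two formulas.
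\end{abstract}

\section{Introduction}
Two different scores go by the name `macro F1'. Opitz and Burst \cite{ob} compared them on a fixed confusion matrix. We ask what each of them can tell us about the classifier behind the matrix.

\paragraph{Preliminaries} Consider a classifier for classes $1,\dots,n$, where $n\ge2$. Let $p_{ij}$ be the probability that a random example is predicted as $i$ and has gold label $j$. Class $i$ has prevalence $\pi_i=\sum_j p_{ji}$ and prediction rate $q_i=\sum_j p_{ij}$. With $H$ the harmonic mean and $0/0=0$, its precision, recall and F1 are
\begin{equation}
P_i=\frac{p_{ii}}{q_i},\qquad R_i=\frac{p_{ii}}{\pi_i},\qquad F1_i=H(P_i,R_i)=\frac{2p_{ii}}{\pi_i+q_i}.
\end{equation}

\paragraph{Averaged F1 and F1 of averages} The two scores are
\begin{equation}
\mathcal F_1=\frac1n\sum_i F1_i\qquad\text{and}\qquad \mathbb F_1=H\Big(\frac1n\sum_iP_i,\ \frac1n\sum_iR_i\Big).
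\end{equation}
Opitz and Burst proved the following bounds, which cannot be improved:\footnote{Parts 1 and 3 of the Theorem in \cite{ob}. They are stated for integer matrices. They extend to $p$ by scaling and by approximating $p$ with rational matrices that have the same zero entries. Further properties of both scores are collected in \cite{opitz}.}
\begin{equation}\label{eq:gap}
0\le\mathbb F_1-\mathcal F_1\le\Delta_n:=\begin{cases}\frac12,& n\text{ even},\\ \frac12-\frac1{2n^2},& n\text{ odd}.\end{cases}
\end{equation}

\paragraph{Test set size} We do not observe $p$. We observe the confusion matrix $m$ of $N$ independent examples. An estimator is any function of $m$, possibly randomised. It is \emph{$\eps$-accurate} on a set $\mathcal P$ if, for every $p\in\mathcal P$, it is within $\eps$ of the true score with probability at least $2/3$. Unless stated otherwise, $\mathcal P=\{p:\min_i\pi_i\ge\rho\}$ with $0<\rho\le1/n$. This restricts the data and assumes nothing about the classifier. For the score $\mathcal F_1$, we define three sizes $N^\circ\le N^*\le N^{\rm plug}$:
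\begin{itemize}
\item $N^{\rm plug}$ is the least $N$ at which the usual `plug-in' score $\mathcal F_1(m)$ is $\eps$-accurate.
\item $N^*$ is the least $N$ at which some estimator is $\eps$-accurate.
\item $N^\circ$ is defined like $N^*$, but the estimator is also given $\pi$.
\end{itemize}

Earlier work gives large-sample confidence intervals for both scores when $n$ and $p$ are fixed \cite{takahashi}, and documents the bias of F1 on small samples \cite{forman}.\footnote{Choosing which examples to label is a different problem \cite{sawade,marchant}. So is certifying the macro F1 winner on one fixed test set \cite{weng}.} We know of no earlier result on the optimal test set size. The closest work in method concerns the support size of a distribution whose non-zero masses are at least $1/n$. Valiant and Valiant \cite{vv} discovered that this takes only $\Theta(n/\ln n)$ samples. Wu and Yang \cite{wy} found the order $n\ln^2(1/\eps)/\ln n$ and bounded the constant within a factor of six. We follow their general plan: estimate an approximating function without bias, and construct two priors whose Poisson mixtures nearly agree. Macro F1 differs in that each class contributes a ratio of several counts, and every error is shared by two classes.

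Section 2 states the results and Section 3 illustrates them.

\section{Mathematical analysis}
\paragraph{Theorem}
\begin{enumerate}
\item There is an $\eps_0>0$ such that for all $n\ge2$, $\rho\le1/n$ and $\eps\le\eps_0$, up to absolute constant factors,
$$N^*\asymp N^\circ\asymp\frac1\rho\Big(\frac{\ln^2(1/\eps)}{\ln n}+\frac1{n\eps^2}\Big),\qquad\text{whereas}\qquad N^{\rm plug}\asymp\frac1\rho\Big(\frac1\eps+\frac1{n\eps^2}\Big).$$
\item Let $n\to\infty$ and $\eps\to0$. Then
\begin{align*}
N^*&\sim\frac{\ln^2(1/\eps)}{2\rho\ln n}&&\text{if }\ \frac{\ln(1/\eps)}{\ln n}\to0\ \text{ and }\ \limsup n\rho<1,\\
N^\circ&\sim\frac{\ln^2(1/\eps)}{4\rho\ln n}&&\text{if }\ \limsup\frac{\ln(1/\eps)}{\ln n}<\frac12.
\end{align*}
The same formulas give the size of a shared test set that is needed to rank, with probability $2/3$, any two classifiers whose $\mathcal F_1$ differ by at least $\eps$.
\item If $\eps<\dfrac{\Delta_n}{2(1+n\rho)}$, then no estimator of $\mathbb F_1$ is $\eps$-accurate at any $N$, even if it is given $\pi$. If $\eps>\Delta_n/2$, then an $\eps$-accurate estimator of $\mathbb F_1$ is obtained by adding $\Delta_n/2$ to an $(\eps-\Delta_n/2)$-accurate estimator of $\mathcal F_1$.
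\end{enumerate}

Behind (1.) and (2.) is a formula for the best achievable error under each individual class distribution. Let $\err(N,\mathcal P)$ be the infimum of all $\eps$ for which $\mathcal F_1$ has an $\eps$-accurate estimator on $\mathcal P$. For $r\in(0,1)^n$, let
$$\Phi(k)=\frac1n\sum_i\exp\big(-\sqrt{k\,Nr_i\ln n}\big).$$

\paragraph{Lemma} For every $\delta\in(0,1)$ there are $c,\gamma>0$ and $n_0$ such that, for all $n\ge n_0$, $N\ge1$ and $r\in(0,1)^n$,
\begin{equation}\label{eq:lemma}
c\,\Phi\big((1+\delta)k\big)-n^{-\gamma}\ \le\ \err(N,\mathcal P)\ \le\ \Phi\big((1-\delta)k\big)+n^{-\gamma}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\mathcal P=\{p:\pi_i\ge r_i\text{ for all }i\}$, where $\sum_ir_i\le1-\delta$, and $k=2$.
\item[(b)] $\mathcal P=\{p:\pi=r\}$, where $\sum_ir_i=1$, and $k=4$.
\end{itemize}
More generally, (a) holds with $k=4\alpha$ for the macro average of the scores
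\begin{equation}\label{eq:tversky}
S_i=\frac{p_{ii}}{p_{ii}+\alpha(\pi_i-p_{ii})+\beta(q_i-p_{ii})},\qquad 0<\alpha\le1,\quad0\le\beta\le1,
\end{equation}
with constants that also depend on $\alpha$. This family contains F1 ($\alpha=\beta=\frac12$), intersection over union ($\alpha=\beta=1$) and recall ($\alpha=1$, $\beta=0$).

\medskip\noindent All proofs are in the appendix, and all estimators are explicit. In plain terms:
\begin{itemize}
\item $\mathcal F_1$ can be measured without seeing most classes. On balanced data, the error tends to zero as soon as $N\gg n/\ln n$, although $N$ examples involve at most $2N$ classes. No smaller order suffices. Macro recall, which equals accuracy on balanced data, needs only $O(1/\eps^2)$ examples there.
\item Knowing the class distribution is worth exactly half of the test set. The exponent in \eqref{eq:lemma} is set by how small the denominator $\pi_i+q_i$ can be. If $\pi_i=\rho$ is known, a class that attracts predictions at rate $u$ has denominator $\rho+u$, which vanishes at $u=-\rho$. If $\pi_i$ is unknown, a class with false negative mass $\rho$ and true positive mass $u$ has denominator $\rho+2u$, which vanishes at half that distance.
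\item $\mathbb F_1$ depends on predictions that are too rare to be observed. The first threshold in (3.) is never below $1/9$, and it meets the second as $n\rho\to0$. In that limit, for even $n$, nothing is better in the worst case than estimating the \emph{other} macro F1 and adding $1/4$.
\end{itemize}

The proof of (1.) also provides a simple correction that needs no tuning. Suppose that a class has $T$ true positives and $E$ errors (false positives plus false negatives). Replace its score $2T/(2T+E)$ by
\begin{equation}\label{eq:G}
G(T,E)=T\int_0^1(1-v)^{T-1}(1-v/2)^E\,dv,\qquad G(0,E)=0.
\end{equation}
For all $n$, $N$ and $p$, the expectation of this score for class $i$ is
\begin{equation}\label{eq:EG}
F1_i\cdot\Big(1-\big(1-\tfrac{\pi_i+q_i}2\big)^N\Big).
\end{equation}
Its bias is thus at most $e^{-N\pi_i/2}$. The bias of the usual score can be of order $1/(N\pi_i)$.

\section{Numerical examples}
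The figures below are limits for $n\to\infty$ with $N=\lambda n$. They are evaluated from formulas and involve no simulation.

\paragraph{Bias in data} Let $\pi_i\propto1/i$ (Zipf's law). The expected share of classes that occur as a gold label is at most $\frac1n\sum_i\min(1,N\pi_i)\to0$. The plug-in score therefore tends to $0$ for every classifier, including a perfect one. On the other hand, for $r=\pi$ we have $\Phi(k)\to\int_0^1e^{-\sqrt{k\lambda/y}}\,dy$, which is about $0.0055$ when $k\lambda=16$. By the Lemma, an average of four examples per class then gives a limiting error below $0.006$ if $\pi$ is known. An average of eight does so if we only know lower bounds that are sufficiently close to $\pi$.

\paragraph{Balanced data sets} Classifier A is correct with probability $1/2$ in every class and spreads its errors evenly. Classifier B is perfect on 48\% of the classes and always confuses the others among themselves. Precision equals recall in every class, so the two formulas agree: A scores $0.50$ and B scores $0.48$.

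For A, the counts $T$ and $E$ of a class become independent Poisson variables with means $\lambda/2$ and $\lambda$. By the variance bound \eqref{eq:es}, its plug-in score converges in probability to $\lambda\int_0^1s\,e^{\lambda(s^2+2s-3)/2}\,ds$. The other entries of Table \ref{tab} follow from \eqref{eq:EG}. Even with five examples per class, the plug-in score selects the worse classifier with probability tending to one. The corrected score selects the better one for every $\lambda$.

\begin{table}[!htb]
\centering
\begin{tabular}{lccccc}
\toprule
examples per class & 1 & 2 & 5 & 10 & true score\\
\midrule
A, plug-in & 0.299 & 0.401 & 0.470 & 0.486 & 0.500\\
A, corrected by \eqref{eq:G} & 0.316 & 0.432 & 0.497 & 0.500 & 0.500\\
B, either way & 0.303 & 0.415 & 0.477 & 0.480 & 0.480\\
\bottomrule
\end{tabular}
\caption{The size of the test set alone can reverse a ranking.}\label{tab}
\end{table}

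\section{Discussion and conclusion}
Opitz and Burst prefer $\mathcal F_1$ because $\mathbb F_1$ favours classifiers with skewed errors. Our results add a statistical reason. A benchmark can be sized in advance to measure $\mathcal F_1$ for any submitted classifier, and the Theorem gives the size. No such size exists for $\mathbb F_1$, although its plug-in value does converge for each fixed classifier.

Three limitations remain. We assume independent examples and no additional unlabelled data; if both $\pi$ and $q$ are known, $\mathcal F_1$ is linear in $p$ and the problem is much easier. When $\eps$ is a fixed negative power of $n$, we determine $N^*$ only up to a constant factor. Finally, the guarantee for the optimal estimator is asymptotic in $n$, and we have not tested it on real benchmarks. The correction \eqref{eq:G} has a guarantee for every $n$ and $N$, and we suggest reporting it next to the usual score when classes have few test examples.

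\newpage
\begin{appendices}
\section{Proof Lemma}
We treat case (a) for the general score \eqref{eq:tversky}, and write $S_i=F1_i$ in case (b). The constants $c,C>0$ may change from line to line and depend at most on $\delta$ and $\alpha$. Throughout, $n$ is large in terms of $\delta$ and $\alpha$.

We may assume $N\ge N_0$ for any fixed $N_0=N_0(\delta)$. Indeed, for $N\le N_0$ and large $n$, Jensen's inequality gives $\Phi(8)\ge\exp(-\sqrt{8N_0\ln n/n})\ge1/2$. The constant estimate $1/2$ then proves the upper bound. The lower bound follows from the one at $N_0$ after halving $c$, because $\err$ is non-increasing in $N$.

\subsection{Upper bound}\label{app:upper}
Let $\tau=\delta/2$, $M=(1-\tau)N$ and $t=(1-\tau)\ln n\ge1$. Draw $N'\sim\Poi(M)$ and keep $N'$ random test examples. For $N\ge N_0$ this is possible with probability at least $0.99$. At the cost of this failure probability, we may treat the entries $m_{ij}$ as independent $\Poi(Mp_{ij})$ variables.

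\paragraph{(i) Unbiased estimates of entire functions} Let $\phi(z)=\sum_j\phi_jz^j$ be entire on $\mathbb C^3$, with real coefficients and at most exponential growth; here $j$ is a multi-index. Let $K$ have independent Poisson coordinates with means $\theta=(\theta_1,\theta_2,\theta_3)$. Using falling factorials, define the finite sum $\hat\phi(K)=\sum_j\phi_jK^{\underline j}$. Let $\Theta_a=\theta_a+\sqrt{\theta_a}Z_a$, where the $Z_a$ are independent standard complex Gaussians with $\Ex|Z_a|^2=1$. Then\footnote{This is a form of the Segal--Bargmann isometry for the Poisson distribution, cf.\ \cite{akk}.}
\begin{equation}\label{eq:iso}
\Ex\hat\phi(K)=\phi(\theta),\qquad\Ex\hat\phi(K)^2=\Ex|\phi(\Theta)|^2.
\end{equation}
To see this, note that in each coordinate
$$\Ex(1+u)^{K_a}(1+v)^{K_a}=e^{\theta_a(u+v+uv)}=\Ex e^{u\Theta_a+v\bar\Theta_a}.$$
Comparing coefficients gives $\Ex K^{\underline j}=\theta^j$ and $\Ex K^{\underline j}K^{\underline l}=\Ex\Theta^j\bar\Theta^l$. By Cauchy's estimates, $\sum_j|\phi_j||z^j|$ also grows at most exponentially. Its square is therefore integrable at $z=\Theta$, and we may sum over $j$ and $l$.

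\paragraph{(ii) A substitute for $1/z$} For $\mu>0$ let $\eta=1/\cosh(2\sqrt{t\mu})$ and\footnote{The function $\kappa$ is the limit of rescaled Chebyshev polynomials known from antenna design \cite{maas}. It takes the place of the Chebyshev polynomial in \cite{wy}.}
\begin{equation}\label{eq:psi}
\kappa(z)=\eta\cos\big(2\sqrt{t(z-\mu)}\big),\qquad\psi(z)=\frac{1-\kappa(z)}z.
\end{equation}
Both functions are entire, since the cosine is even and $\kappa(0)=1$. For real $x\ge\mu$ we have $|\kappa(x)|\le\eta$.

Let $d(z)=|\operatorname{Im}\sqrt z|$, so that $2d(z)^2=|z|-\operatorname{Re}z$ and hence $d(z-\mu)\le d(z)+\sqrt\mu$. We have $|\cos w|\le\cosh(\operatorname{Im}w)$, and $\cosh(a+b)\le e^a\cosh b$ for $a,b\ge0$. Therefore
\begin{equation}\label{eq:kappa}
|\kappa(z)|\le\eta\,e^{2\sqrt t\,d(z-\mu)}\qquad\text{and}\qquad|\kappa(z)|\le e^{2\sqrt t\,d(z)}.
\end{equation}
By the second bound, $|\psi|\le(1+e^2)t$ on the circle $|z|=1/t$, and so also inside it. Outside the circle, $(1+|z|)/|z|\le2t$. Thus for all $z$,
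\begin{equation}\label{eq:psibound}
(1+|z|)\,|\psi(z)|\le17t\,(1+|\kappa(z)|).
\end{equation}
Finally, $|z-b|^2\ge2b(|z|-\operatorname{Re}z)$ for $b\ge0$. So for $b,W\ge0$,
\begin{equation}\label{eq:d}
|z-b|^2\le bW\quad\Longrightarrow\quad2d(z)\le\sqrt W.
\end{equation}

\paragraph{(iii) The estimator and its bias} Fix a class $i$. Let $K$ consist of its numbers of true positives, false negatives and false positives, with means $\theta$. Define the affine functions
\begin{align*}
\text{(a)}\quad&x(z)=z_1+\alpha z_2+\beta z_3,&&y(z)=z_1-x(z)/2,\\
\text{(b)}\quad&x(z)=Mr_i+z_1+z_3,&&y(z)=2z_1-x(z)/2.
\end{align*}
Write $x,y$ for their values at $\theta$, and put $\mu=\mu_i=kMr_i/4$. Then $x\ge\mu$, $S_i=\frac12+y/x$ and $|y|\le x/2$. With $\phi(z)=y(z)\psi(x(z))$, define
$$\hat S_i=\tfrac12+\hat\phi(K),\qquad\hat S=\frac1n\sum_i\hat S_i.$$
By \eqref{eq:iso},
\begin{equation}\label{eq:bias}
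|\Ex\hat S_i-S_i|=\frac{|y|}{x}|\kappa(x)|\le\frac{\eta_i}2\le e^{-2\sqrt{t\mu_i}}\le\exp\big(-\sqrt{(1-\delta)kNr_i\ln n}\big).
\end{equation}

\paragraph{(iv) The variance for one class} Let $\tilde x=x(\Theta)$, $\tilde y=y(\Theta)$ and $W=\sum_a|Z_a|^2$. The density of $W$ is $w^2e^{-w}/2$. Each linear coefficient of $x(\cdot)$ lies in $[0,1]$, and the corresponding coefficient of $y(\cdot)$ is at most $3/2$ times as large in absolute value. By Cauchy--Schwarz,
$$|\tilde x-x|\le\sqrt{xW},\qquad|\tilde y-y|\le\tfrac32\sqrt{xW}.$$
Using $\sqrt{xW}\le(x+W)/2$, we get $x\le2|\tilde x|+W$ and then
$$|\tilde y|\le\tfrac54x+\tfrac34W\le3(1+|\tilde x|)(1+W).$$
With \eqref{eq:psibound}, this gives $|\phi(\Theta)|\le51t(1+W)(1+|\kappa(\tilde x)|)$.

By \eqref{eq:d} and the second bound in \eqref{eq:kappa}, $|\kappa(\tilde x)|\le e^{\sqrt{tW}}$. In case (b) we even have $|\tilde x-x|^2\le(x-\mu)W$. Applying \eqref{eq:d} to $z=\tilde x-\mu$ and using the first bound in \eqref{eq:kappa} then gives $|\kappa(\tilde x)|\le\eta_ie^{\sqrt{tW}}$.

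Since $2\sqrt{tW}\le t+1+\frac t{t+1}W$, we have $\Ex(1+W)^2e^{2\sqrt{tW}}\le Ct^5e^t$. Put $\bar\eta=1$ in case (a) and $\bar\eta=\max_i\eta_i\le1$ in case (b). By \eqref{eq:iso},
$$\Var\hat S_i\le Ct^7(1+\bar\eta^2e^t).$$

\paragraph{(v) Dependence between classes} Reveal the independent entries of $m$ one at a time, and write each $\hat S_i-\Ex\hat S_i$ as a sum of martingale differences. The difference belonging to $m_{jl}$ is zero unless $i\in\{j,l\}$. Orthogonality of martingale differences and $(a+b)^2\le2a^2+2b^2$ give $\Var\sum_i\hat S_i\le2\sum_i\Var\hat S_i$. Hence
\begin{equation}\label{eq:var}
\Var\hat S\le C(\ln n)^7\big(n^{-1}+\bar\eta^2n^{-\tau}\big).
\end{equation}
By \eqref{eq:bias} and Chebyshev's inequality, the error is at most $\Phi((1-\delta)k)+n^{-\tau/3}$ with overall probability at least $0.98$. \qed

\subsection{Lower bound}\label{app:lower}
\paragraph{(i) Two priors} In steps (i) and (ii), $\pi$ denotes the number $3.14\ldots$ For $s,t>0$, let $\omega=2\sqrt t$ and define on the real line
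$$w(u)=\frac8{3\pi s}\,\frac1{(1+u^2/s^2)^3},\qquad\tilde h(u)=\frac8{3\pi s}\,\frac{e^{\mathrm i\omega u}}{(1-\mathrm iu/s)^8},\qquad h=\operatorname{Re}\tilde h.$$
Then $w$ is a probability density with second moment $s^2/3$ and fourth moment $s^4$, and $|h|\le w$. For $l=0,1,2,3$, the function $h_l(u)=u^{2l}h(u)$ has $\|h_l\|_1\le Cs^{2l}$.

The only pole of $\tilde h$ is at $-\mathrm is$. Closing the contour in the upper half-plane gives $\int u^{2l}\tilde h(u)e^{\pm\mathrm i\xi u}du=0$ for real $|\xi|<\omega$. Thus
\begin{equation}\label{eq:highpass}
\hat h_l(\xi):=\int h_l(u)e^{-\mathrm i\xi u}\,du=0\qquad\text{for }|\xi|<\omega.
\end{equation}
In particular, $w+h$ and $w-h$ are probability densities with the same second and fourth moments as $w$. For $\mu>0$, the residue at $\mathrm i\sqrt\mu$ gives
\begin{equation}\label{eq:residue}
\int\frac\mu{\mu+u^2}\,h(u)\,du=\frac{8b}{3(1+b)^8}\,e^{-2\sqrt{t\mu}},\qquad b=\frac{\sqrt\mu}s.
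\end{equation}

\paragraph{(ii) Their Poisson mixtures are close} Let $e_j(u)=e^{-u^2}u^{2j}/j!$, $B_j=\int e_jw$ and $D_j=\int e_jh$. If $u$ has density $w\pm h$, then a $\Poi(u^2)$ variable has law $B\pm D$. We claim that
\begin{equation}\label{eq:chi}
\chi^2(B\pm D\,\|\,B)=\sum_jD_j^2/B_j\le C(1+s)^{13}e^{-t}.
\end{equation}
As in \cite{psw,pw}, we work with generating functions on the unit disc. For $|z|<1$, the Fourier transform of a Gaussian gives
$$\sum_jz^j\int e_jh_l=\int e^{-(1-z)u^2}h_l(u)\,du=\frac1{2\sqrt{\pi(1-z)}}\int e^{-\xi^2/(4(1-z))}\,\hat h_l(\xi)\,d\xi.$$
We have $\operatorname{Re}\frac1{1-z}\ge\frac12$ and $\int_{|\xi|\ge\omega}e^{-\xi^2/8}d\xi\le Ce^{-t/2}$. By \eqref{eq:highpass}, the right side has modulus at most $Cs^{2l}e^{-t/2}|1-z|^{-1/2}$. The means of $|1-z|^{-1/2}$ over the circles $|z|=\text{const}<1$ are uniformly bounded. Cauchy's formula therefore gives $|\int e_jh_l|\le Cs^{2l}e^{-t/2}$ for all $j$. Since $u^{2l}e_j=(j+1)\cdots(j+l)\,e_{j+l}$,
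$$|D_j|\le Cs^{2j}e^{-t/2}\quad(j\le2),\qquad|D_j|\le Cs^6j^{-3}e^{-t/2}\quad(j\ge3).$$

For $j\le2$, integrating over $|u|\le\min(1,s)$ shows $B_j\ge cs^{2j}(1+s)^{-2j-1}$. For $j\ge3$, integrate over $[\sqrt j,\sqrt j+1]$. On this interval $w\ge cs^5(1+s)^{-6}j^{-3}$. Also $e_j\ge cj^{-1/2}$ there: this holds at $\sqrt j$ by Stirling's formula, $(\ln e_j)'$ vanishes at $\sqrt j$, and $(\ln e_j)''\ge-4$ on the interval. So $B_j\ge cs^5(1+s)^{-6}j^{-7/2}$. As $\sum_jj^{-5/2}<\infty$, the claim follows.

\paragraph{(iii) Random classifiers} Now let $\tau=\delta/8$, $M=(1+\tau)N$, $t=(1+\tau)\ln n$ and
$$I=\{i<n:\ Nr_i\le\ln n,\ r_i\le n^{-1/2}\}.$$
Fix a hidden sign $\pm$. For $i\in I$, draw $u_i$ independently from $w\pm h$ with $s^2=s_i^2=\tau Mr_i\le\ln n$. Set $u_i=0$ for $i\notin I$. Let $U=\sum_iu_i^2/M$. Its mean $\bar U\le\tau/3$ does not depend on the sign. Define a distribution $g$ on the symbols $0,\dots,n-1$ by
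$$g_0=\frac1{1+U},\qquad g_i=\frac{g_0u_i^2}M.$$
A symbol drawn from $g$ is turned into an example by a random rule that does not depend on $u$. This defines $p$.

\emph{Case (a).} Choose a distribution $r'$ with $r'_j=(1+\tau)r_j$ for $j<n$; then $r'_n\ge(1+\tau)r_n$. Symbol $i\ge1$ gives a correctly classified example of class $i$. Symbol $0$ gives the prediction $n$ and a gold label drawn from $r'$. If $U\le\tau$, then $\pi_j\ge g_0r'_j\ge r_j$ for all $j$, so $p\in\mathcal P$. For $i<n$,
$$S_i=1-\frac{\mu_i}{\mu_i+u_i^2},\qquad\mu_i:=\alpha(1+\tau)Mr_i.$$

\emph{Case (b).} The gold label is drawn from $r$, independently of the symbol, so $p\in\mathcal P$. Symbol $i\ge1$ gives the prediction $i$. Symbol $0$ gives the correct prediction with probability $\tau$, and the prediction $n$ otherwise. For $i<n$,
$$S_i=\frac{2r_ig_i+2\tau g_0r_i}{r_i+g_i+\tau g_0r_i},\qquad\text{so}\qquad0\le S_i-\frac{2\tau Mr_i}{(1+\tau+U)Mr_i+u_i^2}\le2g_i.$$
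The last fraction is $1$-Lipschitz in $U\ge0$. Replacing $U$ by $\bar U$ turns it into $A\mu_i/(\mu_i+u_i^2)$, where
$$\mu_i:=(1+\tau+\bar U)Mr_i,\qquad A:=\frac{2\tau}{1+\tau+\bar U}\in[\tau,1].$$

\paragraph{(iv) The sign changes the score} Let $V=\frac1n\sum_{i<n}\mu_i/(\mu_i+u_i^2)$. Put $v_\pm=1-\Ex_\pm V$ in case (a) and $v_\pm=A\,\Ex_\pm V$ in case (b). Let $\bar r=\max_{i\in I}r_i$, or $0$ if $I$ is empty. Then $\Var V\le1/n$ and $\Var U\le\sum_{i\in I}r_i^2\le\bar r$. Class $n$ and the terms $2g_i$ together change the macro score by at most $3/n$. By Chebyshev's inequality, with probability at least $0.98$ we have $U\le\tau$ and
\begin{equation}\label{eq:conc}
\Big|\frac1n\sum_iS_i-v_\pm\Big|\le\sigma:=10\sqrt{\bar r}+13n^{-1/2}\le23n^{-1/4}.
\end{equation}
In both cases, $\sqrt{\mu_i}/s_i$ lies between two positive constants. Moreover $4t\mu_i\le(1+\delta)kNr_i\ln n$, because $(1+\tau)^2(1+2\tau)\le1+\delta$. By \eqref{eq:residue},
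\begin{equation}\label{eq:sep}
|v_+-v_-|\ge\frac cn\sum_{i\in I}e^{-\sqrt{(1+\delta)kNr_i\ln n}}\ge c\Big(\Phi\big((1+\delta)k\big)-n^{-\sqrt k}-2n^{-1/2}\Big).
\end{equation}
For the last step, note that a term with $Nr_i>\ln n$ is at most $n^{-\sqrt k}$, and that at most $\sqrt n+1$ other classes lie outside $I$.

\paragraph{(v) The test set hides the sign} Given $u$, draw independent counts $K_0\sim\Poi(M)$ and $K_i\sim\Poi(u_i^2)$. List $K_i$ copies of each symbol $i$ in random order. Given $u$ and its length, this list is an independent sample from $g$. For $N\ge N_0$ its length is at least $N$ with probability at least $0.99$. Outside this failure event, the test set can be simulated from the counts.

Under either sign, the counts are independent. The divergences \eqref{eq:chi} sum to at most $Cn(\ln n)^7e^{-t}\to0$, and $1+\chi^2$ is multiplicative over independent coordinates. So the total variation distance between the two laws of the counts tends to zero. It follows that
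\begin{equation}\label{eq:notest}
\text{no rule finds the sign from the test set with probability $\ge0.6$ under both signs.}
\end{equation}
Suppose that an estimator is $\eps$-accurate with $\eps+\sigma<|v_+-v_-|/2$. Choosing the nearer of $v_+$ and $v_-$ then finds the sign with probability at least $0.98\cdot\frac23>0.6$, a contradiction. Hence $\err(N,\mathcal P)\ge|v_+-v_-|/2-\sigma$. With \eqref{eq:conc} and \eqref{eq:sep}, this proves the lower bound for any $\gamma<\min(\frac14,\sqrt k)$. \qed

\section{Proof Theorem 1.}\label{app:one}
Let $T_i$ and $E_i$ count the true positives and the errors of class $i$ among the $N$ examples. Their sum $L_i$ is binomial with success probability at least $\rho$, so $\Ex\frac1{L_i+1}\le\frac1{N\rho}$. All constants in this section are absolute.

\paragraph{(i) Variance of the two simple estimators} Put $T$ true positives and $E$ errors in random order.\footnote{Random orders are used in a similar way to estimate the Jaccard index in \cite{broder}.} Let $J$ be the number of errors before the first true positive, with $J=\infty$ if $T=0$. Then $G(T,E)=\Ex\,2^{-J}$. To see this, give the items independent uniform times in $[0,1]$ and condition on the time $v$ of the first true positive.

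Insert one more item after the first $j$ items, with $j$ uniform in $\{0,\dots,T+E\}$. If these $j$ items contain a true positive, $2^{-J}$ does not change. Otherwise its old and new values both lie in $[0,2^{-j}]$. So one additional item changes $G$ by at most $2/(T+E+1)$. Direct subtraction shows the same bound for $2T/(2T+E)$.

The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var Z\le\sum_a\Ex(Z-Z_a)^2$ if $Z$ is a function of independent examples and $Z_a$ is any function that ignores example $a$. Let $Z$ be either macro estimate, and let $Z_a$ be its value without example $a$. Each example affects at most two classes. Hence
\begin{equation}\label{eq:es}
\Var Z\le\frac2{n^2}\,\Ex\sum_{i:L_i\ge1}L_i\Big(\frac2{L_i}\Big)^2\le\frac{16}{n^2}\sum_i\Ex\frac1{L_i+1}\le\frac{16}{nN\rho}.
\end{equation}

\paragraph{(ii) Their biases} Differentiating the multinomial generating function gives
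$$\Ex\,T_i(1-v)^{T_i-1}(1-v/2)^{E_i}=Np_{ii}\big(1-v\tfrac{\pi_i+q_i}2\big)^{N-1}.$$
Integrating over $v$ proves \eqref{eq:EG}.

For the plug-in score, let $\varphi(a)=2a/(1+a)$ and $a_i=p_{ii}/(\pi_i+q_i-p_{ii})$, so that $F1_i=\varphi(a_i)$. Given $L_i=l\ge1$, the count $T_i$ is binomial with parameters $l$ and $a_i$, and the plug-in score is $\varphi(T_i/l)$. Since $-4\le\varphi''\le-\frac12$ on $[0,1]$,
\begin{equation}\label{eq:jensen}
\frac{a_i(1-a_i)}{4(l+1)}\le F1_i-\Ex[\text{plug-in score of class }i\mid L_i=l]\le\frac1{l+1}.
\end{equation}
This also holds for $l=0$. In particular, the bias is at most $1/(N\rho)$.

\paragraph{(iii) Upper bounds} Chebyshev's inequality now gives the upper bound on $N^{\rm plug}$. Applied to $G$, it gives $N^*\le\frac C\rho(\ln\frac1\eps+\frac1{n\eps^2})$.

Take $\gamma$ and $n_0$ from the Lemma with $\delta=\frac12$. If $n<n_0$ or $\eps<2n^{-\gamma}$, then $\ln n\le C\ln(1/\eps)$, and the last bound suffices. Otherwise, case (a) with $r_i=\rho/2$ bounds the error by $\exp(-\sqrt{N\rho\ln n/2})+\eps/2$. This is less than $\eps$ once $N\ge C\ln^2(1/\eps)/(\rho\ln n)$.

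\paragraph{(iv) Lower bounds} Let $\pi^\circ=(\rho,\dots,\rho,1-(n-1)\rho)$. Let $f_a$ be the classifier that outputs the gold label with probability $a$, and $n$ otherwise. It has $F1_i=\varphi(a)$ for $i<n$, and $F1_n$ increases with $a$. Since $\varphi'\ge\frac12$, the scores of $f_{1/2}$ and $f_{1/2+9\eps}$ differ by more than $2\eps$. Under $\pi^\circ$, the Kullback--Leibler divergence of the second test set law from the first is at most $324Nn\rho\eps^2$. An $\eps$-accurate estimator forces total variation distance at least $1/3$. By Pinsker's inequality,
\begin{equation}\label{eq:param}
N^\circ\ge c/(n\rho\eps^2).
\end{equation}

If $n\ge n_0$ and $\eps\ge n^{-\gamma}$, case (b) with $r=\pi^\circ$ gives $\frac c2\exp(-\sqrt{6N^\circ\rho\ln n})\le2\eps$. For small $\eps_0$, this yields $N^\circ\ge c\ln^2(1/\eps)/(\rho\ln n)$. Enlarge $n_0$ so that $n_0^{-\gamma}\le\eps_0$. The bound then extends to $1/n\le\eps<n^{-\gamma}$ by monotonicity in $\eps$. If $\eps<1/n$ or $n<n_0$, it follows from \eqref{eq:param}.

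Finally, let $N=N^{\rm plug}\ge N^\circ$. By \eqref{eq:es} and \eqref{eq:param}, the plug-in score has standard deviation at most $C\eps$. As it is $\eps$-accurate, its bias is then at most $C\eps$, by Chebyshev's inequality. For $f_{1/2}$ under $\pi^\circ$, \eqref{eq:jensen} and Jensen's inequality show that the bias is at least $1/(32(1+N\rho))$. For small $\eps_0$, this gives $N\ge c/(\rho\eps)$. \qed

\section{Proof Theorem 2.}
For $N^*$ we use case (a) with $k=2$ and $r_i=\rho$. For $N^\circ$ we use case (b) with $k=4$. Let $N_1=\ln^2(1/\eps)/(k\rho\ln n)$, which tends to infinity. Fix a small $\delta>0$, with $\delta<1-\limsup n\rho$ in case (a).

\paragraph{(i) Sufficiency} Let $N\ge(1-\delta)^{-3}N_1$, and in case (b) let $r$ be the given class distribution. Every $r_i$ is at least $\rho$. By \eqref{eq:bias}, the bias of $\hat S$ and all $\eta_i$ are at most $2\eps^{1/(1-\delta)}=o(\eps)$. By \eqref{eq:var}, the standard deviation is at most
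$$C(\ln n)^{7/2}n^{-\delta/4}\ \text{ in case (a)},\qquad C(\ln n)^{7/2}\big(n^{-1/2}+\eps n^{-\delta/4}\big)\ \text{ in case (b)}.$$
Under the respective assumptions, both are $o(\eps)$. So the error is $o(\eps)$ with probability at least $0.98$. Two classifiers can be ranked by comparing their estimates.

\paragraph{(ii) Necessity} Let $N=\lfloor(1+\delta)^{-3}N_1\rfloor$, and take $r=\pi^\circ$ in case (b). Since $\rho\le1/n$ and $N\rho\le\ln n$, the construction in Appendix \ref{app:lower} has $I=\{1,\dots,n-1\}$. By \eqref{eq:conc} and the first inequality in \eqref{eq:sep},
$$\sigma\le23n^{-1/2}=o(\eps),\qquad|v_+-v_-|\ge c\,\eps^{1/(1+\delta)}\gg\eps.$$
So no estimator is $\eps$-accurate with $N$ or fewer examples.

For ranking, compare the random classifier of that construction with $f_a$ from Appendix \ref{app:one}, where $\varphi(a)=(v_++v_-)/2\in[0,1]$. The score of $f_a$ is within $1/n$ of this midpoint. Its predictions can be simulated from the gold labels, so they reveal nothing more about the sign. On the event \eqref{eq:conc}, the two scores differ by more than $\eps$, and their order determines the sign. A ranking rule with success probability $2/3$ would contradict \eqref{eq:notest}.

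Letting $\delta\to0$ completes the proof. \qed

\section{Proof Theorem 3.}
By \eqref{eq:gap}, $|\mathbb F_1-(\mathcal F_1+\Delta_n/2)|\le\Delta_n/2$. This proves the second statement.

For the first, let $l=\lfloor n/2\rfloor$, $x=l/n\le\frac12$ and $\nu=n\rho\le1$. Note that $\Delta_n=2x(1-x)$. Give $l$ `small' classes prevalence $\rho$, and let the other, `large' classes share the remaining mass equally. Start from the classifier that is correct on the small classes and assigns every other example to a uniformly random small class. Each small class then has recall $1$ and precision $l\rho$. For $\zeta>0$, modify the classifier in one of two ways:
\begin{itemize}
\item[$p^+$:] An example of a large class is classified correctly with probability $\zeta$.
\item[$p^-$:] An example of a small class is assigned to a uniformly random large class with probability $\zeta$.
\end{itemize}
The prevalences are unchanged. Every class is now predicted with positive probability, so the convention for $0/0$ plays no role. The large classes have precision $1$ under $p^+$ and $0$ under $p^-$. As $\zeta\to0$, macro recall tends to $x$ in both cases, and
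\begin{align*}
\mathbb F_1(p^+)-\mathbb F_1(p^-)&\to H(x^2\nu+1-x,\,x)-H(x^2\nu,\,x)\\
&=\frac{2x(1-x)}{(1+x\nu)(1+x^2\nu)}\ \ge\ \frac{\Delta_n}{(1+\nu/2)(1+\nu/4)}\ \ge\ \frac{\Delta_n}{1+\nu}\ >\ 2\eps.
\end{align*}
The two laws of the test set are within total variation distance $2N\zeta$. For any given $N$, choose $\zeta$ so small that this is below $1/3$ and the scores differ by more than $2\eps$. Then no estimator is $\eps$-accurate at both $p^+$ and $p^-$. \qed

\section{Implementation example}
For $\mathcal F_1$ with unknown class distribution, the estimator of Appendix \ref{app:upper} is a table lookup. Choose a small $\tau>0$, set $t=(1-\tau)\ln n$ and $\mu=(1-\tau)N\rho/2$, and take $\psi$ from \eqref{eq:psi}. Let
$$\Psi(T,E)=\sum_{j=0}^T\sum_{l=0}^E\binom Tj\binom El\,2^{-l}\,\psi^{(j+l)}(0),$$
where empty sums are zero. A class with $T$ true positives and $E$ errors in the Poisson subsample receives the score
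$$\hat S(T,E)=\frac12+\frac T2\,\Psi(T-1,E)-\frac E4\,\Psi(T,E-1).$$
These scores are averaged over all $n$ classes, including the absent ones. With $b=\sqrt{t/\mu}\,\tanh(2\sqrt{t\mu})$, the first entries of the table are
$$\hat S(0,0)=\tfrac12,\qquad\hat S(1,0)=\tfrac12+\tfrac b2,\qquad\hat S(0,1)=\tfrac12-\tfrac b4.$$
Entries may lie outside $[0,1]$, because a class that was seen once also stands in for similar classes that were not seen. Only the final average should be clipped to $[0,1]$.

\end{appendices}
\end{document}
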